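\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\title{A Short Proof of Flip-Plus Connectivity\\ for Matrix Multiplication over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Medley, Gokul, Luu, and Manolios: over $\mathbb{F}_2$ and for $n\geq 2$, their flip and plus edges lead from any $n\times n$ matrix multiplication scheme to any other. Earlier proofs expand schemes in the standard basis, and to do so they first show that the edges can insert arbitrary pairs of equal summands or perform arbitrary splits. Our proof needs neither. We expand the two schemes together, in a basis built from the components of the starting scheme. This expansion consists of identical pairs, each of which can be added in at most eight steps, and flips then merge the result into the target.
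\end{abstract}

\section{Introduction}
\label{sec:introduction}

Flip graph search looks for fast ways to multiply matrices by making local changes to a known way, called a scheme. Medley, Gokul, Luu, and Manolios~\cite[Theorem~4.1]{medley2026gpu} proved that, for $n\times n$ matrices over $\mathbb{F}_2$ with $n\geq 2$, two kinds of change are enough to reach every scheme from every other. These are the flip and the plus.

The difficulty is that a plus can split off only a matrix that already occurs in the scheme. Existing proofs compare schemes in the standard basis, whose matrices need not occur, so most of their work goes into overcoming this restriction. We instead choose a basis for which the restriction is harmless. We also never break a summand into its expansion. We only assemble summands from their expansions, and flips can do that whatever else the scheme contains.

This paper makes two contributions.
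\begin{enumerate}
\item We prove the theorem of~\cite{medley2026gpu}, with the same hypotheses and the same edges, by the path
\[
S\;\leadsto\; S\uplus R\;\leadsto\; S\uplus S\uplus S'\;\leadsto\; S',
\]
where $R$ is the expansion of $S\uplus S'$ in a basis drawn from $S$. The two main lemmas of the original proof, which add a pair of an arbitrary summand and remove an arbitrary zero-summing submultiset, are not needed.

\item We read off two by-products over $\mathbb{F}_2$. For $n\geq2$, the path has at most $5n^6(|S|+|S'|)$ edges. For any order-three tensor, the same argument determines which decompositions can be reached from a given one, provided the given one has two unequal summands.
\end{enumerate}

Section~\ref{sec:related} describes the earlier proofs and what we take from them. Section~\ref{sec:preliminaries} fixes definitions, and Section~\ref{sec:connectivity-proof} is the whole proof. The by-products are in Appendix~\ref{app:more}.

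\section{Related Work}
\label{sec:related}

Kauers and Moosbauer~\cite[Theorem~9]{kauers2023flip} defined the flip graph and proved it weakly connected with flip and reduction edges. They take any scheme to the standard one by reductions and by splitting its summands along the standard basis. These splits are reductions traversed backwards, so the argument does not give directed paths.

Arai, Ichikawa, and Hukushima~\cite{arai2024adaptive} added plus transitions and stated connectivity over $\mathbb{F}_2$ with all three kinds of edge. Their Lemma~5.1 is the spanning property that we reprove as Lemma~\ref{lem:span}. A gap in their connectivity argument is described in~\cite[Appendix~C]{medley2026gpu}.

Medley et al.~\cite{medley2026gpu} dispensed with reduction edges. After the spanning property, their proof has three layers. A construction with two cases adds a pair of summands in which one component is the sum of two existing ones (Lemma~4.5). Iterating it along sequences of partial sums, ordered so that none vanishes, adds a pair of any rank-one tensor (Lemma~4.6). Such pairs are then used to split a zero-summing submultiset into standard basis tensors and delete it (Lemma~4.7). Luu, Medley, and Manolios~\cite{luu2026acl2} formalized this proof in ACL2, keeping the three layers and removing a case distinction from the second.

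Koyfman~\cite{koyfman2026higher} proved connectivity over $\mathbb{F}_2$ for concise tensors of any order with at least three positions of dimension at least two. His plus moves are more restrictive than those of~\cite{medley2026gpu}, and we do not reprove his result. His proof creates a pair of every rank-one tensor, uses these pairs to simulate every split, and passes through the standard scheme. Lemma~2 in his Appendix~E treats anchored splits, which are the plus edges used here, and it also simulates arbitrary splits.

We borrow several ingredients. Cancelling equal summands with a flip, changing a summand one position at a time, and using that $S\uplus S'$ sums to zero all come from~\cite{medley2026gpu}. That paper also selects a basis from the components of a scheme, as a means of reaching arbitrary matrices. Creating a pair by splitting twice against the same summand appears in~\cite[Section~5]{koyfman2026higher}. What is new, to our knowledge, is to carry out the parity argument in the basis supplied by the starting scheme, and then to add the joint expansion of both schemes and merge it. This is what makes arbitrary pairs and arbitrary splits unnecessary.

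\section{Preliminaries}
\label{sec:preliminaries}

All matrices and tensors are over $\mathbb{F}_2$, and $\uplus$ denotes the union of multisets, with multiplicities added. The graph defined below is that of~\cite{medley2026gpu}, with subtraction written as addition.

\subsection{Matrix Multiplication Tensors}

\begin{definition}[Matrix multiplication tensor]
Let $E_{ij}$ be the standard basis matrices of $\mathbb{F}_2^{n\times n}$. The coefficient tensor of the matrix product $(DF)_{ik}=\sum_j D_{ij}F_{jk}$ is
\[
\mathcal{M}^{(n)}=\sum_{i,j,k=1}^n E_{ij}\otimes E_{jk}\otimes E_{ik}.
\]
\end{definition}

A nonzero rank-one tensor $A\otimes B\otimes C$ over $\mathbb{F}_2$ determines its three factors. We call them its components in the $A$, $B$, and $C$ positions.

\subsection{The Matrix Multiplication Flip Graph}

\begin{definition}[Schemes]
A \emph{scheme} is a finite multiset of nonzero rank-one tensors, its \emph{summands}, whose sum is $\mathcal{M}^{(n)}$. The schemes are the vertices of the flip graph.
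\end{definition}

\begin{definition}[Flip and plus edges]
\label{def:edges}
Each operation below takes two members of a scheme, which may be equal as tensors, and gives a directed edge to the resulting multiset. Zero tensors in the result are discarded.

\textbf{Flip.} Two summands with the same $A$-component are rewritten as
\[
A\otimes B\otimes C,\quad A\otimes B'\otimes C'
\quad\longrightarrow\quad
A\otimes B\otimes(C+C'),\quad A\otimes(B+B')\otimes C'.
\]

\textbf{Plus.} One summand, the \emph{pivot}, has $A$-component $X$ and is left as it is. The other is rewritten as
\[
A\otimes B\otimes C
\quad\longrightarrow\quad
X\otimes B\otimes C,\quad (A+X)\otimes B\otimes C.
\]

Rotating the three positions gives the flips and pluses on the $B$ and $C$ positions.
\end{definition}

Neither operation changes the sum, so each leads to a scheme. We write $S\leadsto S'$ if there is a directed path, possibly empty, from $S$ to $S'$.

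\section{Connectivity Proof}
\label{sec:connectivity-proof}

\begin{theorem}[Flip-plus connectivity over $\mathbb{F}_2$~\cite{medley2026gpu}]
\label{thm:main}
Let $n\geq 2$. Any two schemes $S$ and $S'$ for $\mathcal{M}^{(n)}$ over $\mathbb{F}_2$ satisfy $S\leadsto S'$. That is, the directed graph of flip and plus edges is strongly connected.
\end{theorem}

We use only one special kind of flip.

\begin{observation}
\label{obs:merge}
Two summands that agree in two positions can be \emph{merged}, that is, replaced by their sum. Indeed, when $B=B'$ the flip of Definition~\ref{def:edges} leaves only $A\otimes B\otimes(C+C')$, and the other cases follow by rotation. In particular, merging two equal summands cancels them.
\end{observation}

\begin{lemma}
\label{lem:span}
In each position, the components of a scheme span $\mathbb{F}_2^{n\times n}$.
\end{lemma}

\begin{proof}
Fix $i,j,k$. The linear map $A\otimes B\otimes C\mapsto B_{jk}C_{ik}\,A$ sends $\mathcal{M}^{(n)}$ to $E_{ij}$, and it sends each summand to a multiple of its $A$-component. So $E_{ij}$ is in the span of the $A$-components. For the other positions, use $A_{ij}C_{ik}\,B$ and $A_{ij}B_{jk}\,C$.
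\end{proof}

Call $X\otimes Y\otimes Z$ \emph{available} in $S$ if $X$ occurs in $S$ as an $A$-component, $Y$ as a $B$-component, and $Z$ as a $C$-component, possibly in three different summands.

\begin{lemma}
\label{lem:pair}
If a scheme $S$ has two unequal summands and $t$ is available in $S$, then $S\leadsto S\uplus\{t,t\}$.
\end{lemma}

\begin{proof}
Write $t=X\otimes Y\otimes Z$ and choose a summand $A\otimes B\otimes C\neq t$. If $A\neq X$, take a summand with $A$-component $X$ as the pivot of two successive pluses:
\[
\begin{aligned}
A\otimes B\otimes C
&\;\longrightarrow\; X\otimes B\otimes C,\quad (A+X)\otimes B\otimes C\\
&\;\longrightarrow\; X\otimes B\otimes C,\quad X\otimes B\otimes C,\quad A\otimes B\otimes C.
\end{aligned}
\]
This adds two copies of $X\otimes B\otimes C$ and removes nothing, so pivots for $Y$ and $Z$ are still present. Continue in the same way along the list
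\[
A\otimes B\otimes C,\qquad X\otimes B\otimes C,\qquad X\otimes Y\otimes C,\qquad X\otimes Y\otimes Z,
\]
using each entry to add two copies of the next, and skipping a step when the two entries are equal. The first entry is not $t$, so some step is performed, and the last step performed adds $\{t,t\}$. Cancel the pairs added before it by Observation~\ref{obs:merge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:span}, we can choose bases $(X_i)$, $(Y_j)$, $(Z_k)$ of $\mathbb{F}_2^{n\times n}$ from the $A$-, $B$-, and $C$-components of $S$, respectively. In particular, $S$ has two unequal summands, as $n\geq2$. The tensors $X_i\otimes Y_j\otimes Z_k$ form a basis of $(\mathbb{F}_2^{n\times n})^{\otimes 3}$, and all of them are available in every scheme that contains $S$.

Each nonzero rank-one tensor can be written as
\[
t=\Bigl(\sum_{i\in I}X_i\Bigr)\otimes\Bigl(\sum_{j\in J}Y_j\Bigr)\otimes\Bigl(\sum_{k\in K}Z_k\Bigr)
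\]
with $I,J,K$ nonempty. Its \emph{expansion} is the set of $X_i\otimes Y_j\otimes Z_k$ with $(i,j,k)\in I\times J\times K$. In any scheme containing this expansion, merging over $k$, then over $j$, then over $i$ replaces the expansion by $t$.

Let $R$ be the multiset union of the expansions of all members of $S\uplus S'$. It consists of basis tensors and sums to $\mathcal{M}^{(n)}+\mathcal{M}^{(n)}=0$, so it is a union of identical pairs. Add these pairs to $S$ by Lemma~\ref{lem:pair}, merge each expansion, and cancel the two copies of $S$ against each other:
\[
S\;\leadsto\; S\uplus R\;\leadsto\; S\uplus S\uplus S'\;\leadsto\; S'. \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Over $\mathbb{F}_2$ and for $n\geq2$, every scheme supplies a basis of the tensor space whose elements can be added in pairs by repeating a plus. In that basis, flip-plus connectivity is a single parity count. Every plus on our path splits off a matrix that occurs in the starting scheme, so no pivot has to be constructed. The hypothesis $n\geq2$ serves only to provide two unequal summands. It cannot be dropped: for $n=1$, the scheme $\{1\otimes1\otimes1\}$ has no outgoing edge, while three copies of its summand form another scheme.

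\section{Future Work}
\label{sec:future-work}

Our path visits a scheme with $|S|+|R|$ summands, which can be far more than a practical search allows. It would be useful to know how far above $\max(|S|,|S'|)$ a path must climb. One can also ask for an equally short proof for the plus moves of~\cite{arai2024adaptive,koyfman2026higher}, which at order three require the two summands to differ in all three positions.

\begin{thebibliography}{9}

\bibitem{arai2024adaptive}
Yamato Arai, Yuma Ichikawa, and Koji Hukushima.
\newblock Adaptive flip graph algorithm for matrix multiplication.
\newblock In {\em Proceedings of ISSAC '24}, pages 292--298. ACM, 2024.
\newblock arXiv:2312.16960.

\bibitem{kauers2023flip}
Manuel Kauers and Jakob Moosbauer.
\newblock Flip graphs for matrix multiplication.
\newblock In {\em Proceedings of ISSAC '23}, pages 381--388. ACM, 2023.
\newblock arXiv:2212.01175.

\bibitem{koyfman2026higher}
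Daniel Koyfman.
\newblock Flip graphs in higher dimensions: Searching for one-step multiplication algorithms, 2026.
\newblock arXiv:2612.03901.

\bibitem{luu2026acl2}
Quan Luu, Zeke Medley, and Panagiotis Manolios.
\newblock Formalizing the connectivity theorem for the matrix multiplication flip graph in {ACL2}, 2026.
\newblock arXiv:2612.05729.

\bibitem{medley2026gpu}
Zeke Medley, Anagha Gokul, Quan Luu, and Panagiotis Manolios.
\newblock {GPU}-accelerated search for fast matrix multiplication over $\mathbb{F}_2$, 2026.
\newblock arXiv:2609.17533.

\end{thebibliography}

\appendix

\section{Path Length and Other Tensors}
\label{app:more}

The two statements below follow from the proof of Theorem~\ref{thm:main} and are not used in it.

\begin{corollary}
For $n\geq2$ and schemes $S,S'$ for $\mathcal{M}^{(n)}$ over $\mathbb{F}_2$, some directed path from $S$ to $S'$ has at most $5n^6(|S|+|S'|)$ edges.
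\end{corollary}

\begin{proof}
Lemma~\ref{lem:pair} uses at most six pluses and two flips, and it is applied $|R|/2$ times. Merging the expansions takes $|R|-|S|-|S'|$ flips, and the final cancellation takes $|S|$. The total is at most $5|R|$. Each expansion has at most $n^6$ elements, so $|R|\leq n^6(|S|+|S'|)$.
\end{proof}

Schemes and edges can be defined in the same way for any order-three tensor. Connectivity for concise tensors is treated in~\cite{koyfman2026higher}. The next statement does not assume conciseness.

\begin{corollary}
Let $S$ and $S'$ be schemes for the same order-three tensor over $\mathbb{F}_2$, and suppose that $S$ has two unequal summands. Then $S\leadsto S'$ if and only if, in each position, the components of $S'$ lie in the span of the components of $S$.
\end{corollary}

\begin{proof}
Every component produced by a flip or a plus is an existing component in the same position, or a sum of two such. Hence no edge enlarges any of the three spans, and the condition is necessary. Conversely, suppose it holds. Choose $(X_i)$, $(Y_j)$, $(Z_k)$ from the components of $S$ to be bases of these spans. Their products are linearly independent and available in $S$, and every member of $S\uplus S'$ has an expansion in them. Observation~\ref{obs:merge} and Lemma~\ref{lem:pair} use no property of $\mathcal{M}^{(n)}$, and $S\uplus S'$ again sums to zero. The path $S\leadsto S\uplus R\leadsto S\uplus S\uplus S'\leadsto S'$ therefore exists as before.
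\end{proof}

\end{document}
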